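# Sharp Probably Approximately Correct Bounds for Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many non-adaptive group tests are needed to find $k$ defectives among $n$ items with at most $g$ false positives and confidence $1-\delta$. Bharadwaja and Murthy gave sufficiency bounds for this probably approximately correct (PAC) problem. We strengthen their bound for the column matching (CoMa) algorithm and prove converses in the regime where $g=\Omega(k)$ and $\delta$ is small enough to affect the leading term. For independent tests, we find the exact leading constant of CoMa, optimized over all test distributions. A constant column-weight design has a strictly smaller constant. When $g/k$ exceeds an explicit critical ratio, we show that this constant is optimal among all decoders and all designs in which two items rarely share two tests. For $g/k\to\infty$, this covers every confidence exponent and also zero error, where the optimum in that class is $(e+o(1))k\log(n/g)$ tests.

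## I. Introduction

Suppose that an unknown set $\mathcal K$ of $k$ out of $n$ items is defective. In group testing, which goes back to Dorfman [2], a test examines a pool of items and is positive exactly when the pool meets $\mathcal K$. A *non-adaptive* design fixes all $m$ pools in advance, as the rows of a binary matrix.

The CoMa algorithm, also known as COMP, outputs every item that appears in no negative test. Combinatorial basis pursuit (CBP) returns the same set [3]. The output contains $\mathcal K$ and some number $G$ of *hidden* non-defectives. We ask: *what is the least $m$ for which $\mathbb P(G>g)\le\delta$, and can another decoder do better?* All logarithms are natural unless a base is shown.

### A. Prior Work

For exact recovery with vanishing error probability, CoMa needs about $ek\log n$ Bernoulli tests [3], [5]. With near-constant column weights it needs about $k\log n/\log^22$ tests [6]. The threshold over all designs and decoders was found in [7] and extended to general sparsity in [8]. The authors of [8] single out the cost of a prescribed decay of the error probability as a remaining challenge. See [4] for a survey.

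### B. Approximate Defective Set Identification

If $o(k)$ errors of both kinds are allowed, about $k\log_2(n/k)$ tests suffice [9]. With false positives only, CoMa achieves $k\log(n/k)/\log^22$. Converses with this constant appear in [10] for two-stage testing, and in [11] for superset recovery whenever exact recovery is not cheaper. The factorial moments of $G$ under Bernoulli testing are computed in [12].

Less is known at very high confidence. For fixed $k$ and $g$, a random coding error exponent is derived in [13]. For zero error and large lists, the constant $e$ is achievable [14], [15]. The PAC analysis of Bharadwaja and Murthy [1, Thm. 1] shows that

$$
m_S=\frac{\log\binom{n-k}{g+1}+\log(1/\delta)}{-\log\left(1-(1-p)^k+(1-p)^{k+g+1}\right)} \tag{1}
$$

Bernoulli$(p)$ tests suffice for CoMa. That paper also treats CBP and the definite defectives (DD) algorithm, and it gives no converse.

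### C. Motivation and Contributions

Let $L=\log(n/(k+g))$, $g\sim\alpha k$ and $\log(1/\delta)\sim\lambda kL$. In this scaling, both the tolerance and the confidence affect the leading term of (1). Our contributions are the following.

1. We give a finite-length bound that contains (1) as a special case (Theorem 1).
2. We determine the leading constant of CoMa with independent tests, over *every* test distribution, for all $\alpha,\lambda>0$ (Theorem 2).
3. We show that a constant column-weight design achieves a strictly smaller constant $c_*(\lambda)$ once $\alpha$ is at least a critical ratio (Theorem 3). This constant rises from $1/\log^22$ to $e$ and then stays at $e$.
4. Our main result is a matching converse for *every decoder* and every *low-overlap* design, even when $o(k)$ false negatives are allowed (Theorem 4). For such designs, it raises the zero-error lower bound from the constant $1/\log^22$ of [10], [11] to the optimal constant $e$.

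Theorem 3 is a growing-$k$ counterpart of the constructions in [13]–[15]. To our knowledge, the converses in Theorems 2 and 4 are new. We have not removed the low-overlap hypothesis from Theorem 4. It holds for the standard random designs, including those of [1].

## II. PAC Learning View of Group Testing

Following [1], a set of items defines an OR function that predicts test outcomes. On a fresh Bernoulli$(1/k)$ test, the function learned by CoMa errs with probability

$$(1-1/k)^k\left(1-(1-1/k)^G\right).$$

A prediction tolerance $\epsilon\in(0,1/e)$ therefore corresponds to $g\sim\alpha k$ with $\alpha=-\log(1-e\epsilon)$. We use $g$ as the tolerance parameter, so that all designs face the same requirement.

The set $\mathcal K$ is a uniformly random $k$-set, independent of the design. By symmetry, our sufficiency bounds also hold for each fixed $\mathcal K$. Put

$$\ell=k+g,\qquad L=\log(n/\ell).$$

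All asymptotic statements assume $k=\Theta(n^\beta)$ and $\ell\le n^{\beta'}$ for fixed $\beta,\beta'\in(0,1)$. Thus $L=\Theta(\log n)$. The *high-confidence regime* is

$$
g/k\to\alpha\in(0,\infty],\qquad \frac{\log(1/\delta)}{kL}\to\lambda\in(0,\infty). \tag{2}
$$

We write $\mathrm{negl}$ for any quantity that is $O(L^{-C})$ for every $C$, uniformly in the indices involved. Such *negligible* quantities stay negligible when multiplied by a power of $L$ or raised to a fixed positive power.

## III. PAC Analysis with False Positive Errors

### A. A Finite-Length Bound: The CoMa Algorithm

Besides Bernoulli testing, we use the *block design*, a random version of the construction in [18]. It has $\Delta$ blocks of $q$ tests. Each item independently joins one uniformly chosen test in each block.

Let $Y$ be the number of occupied cells when $k$ balls fall into $q$ cells. Define

$$
\psi_s=\mathbb E\left[(Y/q)^s\right],\qquad \Lambda_s=\log\frac{\binom{n-k}{s}}{\binom{g+1}{s}}+\log\frac1\delta .
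$$

**Theorem 1.** *Let $0\le g<n-k$ and $1\le s\le g+1$. Then $\mathbb P(G>g)\le\delta$ in each of the following cases.*

*(a) The design is Bernoulli$(p)$ and*
$$m\ge \frac{\Lambda_s}{-\log\left(1-(1-p)^k+(1-p)^{k+s}\right)}.$$

*(b) The design is a block design with $\Delta\ge\Lambda_s/\log(1/\psi_s)$.*

*For $p=1/q$, case (b) requires no more tests than case (a), apart from rounding up to a whole block.*

The choice $s=g+1$ in (a) gives (1). The improvement comes from using a lower binomial moment, a device from [17].

### B. Independent Tests: Order-Wise Analysis

In the PAC model, the tests are drawn independently from a distribution $\mathcal D$ on subsets of $[n]$, which the designer may choose. Define

$$
b(\rho)=\max_{0\le x\le1}x(1-x^\rho)=\frac{\rho}{(1+\rho)^{1+1/\rho}},\qquad B(\rho)=-\log(1-b(\rho)).
$$

**Theorem 2.** *In regime (2), the least $m$ for which some $\mathcal D$ gives $\mathbb P(G>g)\le\delta$ is $(c_{\rm iid}+o(1))kL$, where*

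$$
c_{\rm iid}(\alpha,\lambda)=\min_{0<\rho\le\alpha,\ \rho<\infty}\frac{\rho+\lambda}{B(\rho)}. \tag{3}
$$

*Bernoulli tests with $p=\log(1+\rho)/(\rho k)$ attain this value, where $\rho$ is a minimizer.*

With the best $p$, bound (1) has constant $(\alpha+\lambda)/B(\alpha)$. It is therefore sharp only when $\rho=\alpha$ is a minimizer in (3), and it loses an unbounded factor as $\alpha\to\infty$.

Jensen's inequality gives $B(\rho)\le\rho\max_x x\log(1/x)=\rho/e$. Hence $c_{\rm iid}>e$.

### C. Constant Column-Weight Design: Order-Wise Analysis

For $1-e^{-\nu}<u\le\nu$ with $u<1$, let $\theta\in[0,1)$ solve $(1-e^{-\nu\theta})/\theta=u$, with $\theta=0$ if $u=\nu$. Set

$$
J(\nu,u)=(1-u)\log(1-u)+\nu(1-\theta u)+(\nu-u)\log\theta .
$$

Set $J(\nu,u)=0$ for $u\le1-e^{-\nu}$. This is the upper-tail rate function for occupancy [19], [20]. It is continuous, and for $0<\theta<1$,

$$
\partial_uJ=\log\frac{1-\theta u}{\theta(1-u)}>0 .
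$$

For $\kappa\ge1/e$ we have $e^{-\kappa/\nu}\le\nu$, so we may define

$$
E(\kappa)=\max_{\nu>0}J(\nu,e^{-\kappa/\nu}). \tag{4}
$$

Only those $\nu$ with $-\nu\log(1-e^{-\nu})>\kappa$ contribute. We call them *active*. The function $-\nu\log(1-e^{-\nu})$ has maximum $\log^22$ and vanishes at $0$ and $\infty$. Thus $E$ is continuous, strictly decreasing on $[1/e,\log^22]$, and zero afterwards.

Let $\lambda_0=eE(1/e)\approx0.24$. For $0<\lambda<\lambda_0$, define $c_*(\lambda)\in(1/\log^22,\,e)$ and the *critical ratio* $\rho_*(\lambda)$ by

$$
c_*E(1/c_*)=\lambda,\qquad \rho_*=\frac u\nu\,\partial_uJ(\nu,u).
$$

Here $\nu$ is a maximizer of (4) at $\kappa=1/c_*$, and $u=e^{-\kappa/\nu}$. For $\lambda\ge\lambda_0$, put $c_*=e$ and $\rho_*=\infty$.

**Theorem 3.** *In regime (2), a block design achieves $\mathbb P(G>g)\le\delta$ with $(e(1+\lambda/\alpha)+o(1))kL$ tests. If $\alpha\ge\rho_*(\lambda)$, then $(c_*(\lambda)+o(1))kL$ tests suffice.*

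As $\lambda\to0$, the active $\nu$ tend to $\log2$ and $\theta\to1$, so $\rho_*\to0$. Every fixed PAC tolerance therefore satisfies $\alpha\ge\rho_*(\lambda)$ on an interval of confidence exponents.

## IV. PAC Analysis with Arbitrary Decoders

### A. Low-Overlap Designs

Let $X,X'$ be independent uniform items. A sequence of designs has *low overlap* if

$$
\zeta:=k\,\mathbb P(X\text{ and }X'\text{ share at least two tests})=\mathrm{negl}.
$$

The probability includes any randomness in the design. No regularity of rows or columns is assumed.

Take $m=O(kL)$ and expected test size $O(n/k)$. Then the Bernoulli, near-constant row-weight, near-constant column-weight and block designs all have $\zeta=O(k/n+L^2/k)$, by a union bound over pairs of tests. Any design without four-cycles has $\zeta\le k/n$.

The converse builds a defective set one item at a time, favouring items whose tests are still negative. It rests on three lemmas. The first describes the bias, which follows the optimal occupancy path of [20].

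Fix $\kappa>1/e$ and an active $\nu$. Put $y=\kappa/\nu$ and $u=e^{-y}$, take $\theta$ as above, and define

$$
\tau=1-\theta,\qquad \bar v(s)=\frac{1-e^{-\nu\theta s}}\theta,\qquad a(v)=\frac{1-\theta v}{1-v}.
$$

Let $w$ equal $\theta$ with probability $v$, and $a(v)$ otherwise. Then $\mathbb Ew=1$. Write

$$r(v)=\mathbb Ew^2=1+\frac{\tau^2v}{1-v},\qquad D(v)=\mathbb E[w\log w].$$

**Lemma 1.**

*(a) We have $\nu<1.6$, $a(u)\le 2e/3<2$ and $\nu\tau\le y$. Both $\nu$ and $\theta$ are bounded below by positive constants depending only on $\kappa$.*

*(b) If $0\le s\le1$ and $0\le v\le\bar v(s)$, then $r(v)\le e^{sy}$.*

*(c) $D$ is nondecreasing, and $\nu\int_0^1D(\bar v(s))\,ds=J(\nu,u)$.*

The second lemma separates the concentrated part of a random set from a well-spread remainder. It is a weighted form of the decomposition idea in [21], [22]. For weights $\gamma_t$, write $\gamma(F)=\sum_{t\in F}\gamma_t$.

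**Lemma 2.** *Let $X$ have finite range, let $P(X)\subseteq[m]$, and let $\gamma_t\ge0$ satisfy $\gamma(P(X))\le\Gamma$. For each $\xi>0$, there is a random set $T$, coupled with $X$, such that $|T|\le\Gamma/\xi$,*

$$I(X;T)\le1+\mathbb E\,\gamma(P(X)\cap T),$$

*and $\mathbb E\exp\gamma\big((P(X)\setminus T)\cap F\big)\le e^{\xi|F|}$ for every fixed $F\subseteq[m]$.*

The third lemma concerns a process that permanently marks tests during steps $i=0,\dots,k_1-1$, where $k/2\le k_1\le k$.

**Lemma 3.** *Suppose that, given the past, each unmarked test $t$ is marked at step $i$ with a deterministic probability $h_{t,i}\in[1/(kL^2),\,2L^2/k]$. Suppose also that any two unmarked tests are both marked at that step with conditional probability at most $\mathrm{negl}/k$. Put $v_{t,i}=1-\prod_{i'<i}(1-h_{t,i'})$ and $v_t=v_{t,k_1}$. For every set $F$ of at most $2L^4$ tests:*

*(a) No test of $F$ is marked before step $i$ with probability $(1+\mathrm{negl})\prod_{t\in F}(1-v_{t,i})$.*

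*(b) All of $F$ is marked, at distinct steps, with probability at least $(1-\mathrm{negl})\prod_{t\in F}v_t$.*

*(c) All of $F$ is marked, at most two per step, with probability at most $(1+\mathrm{negl})\prod_{t\in F}v_t$.*

### B. The Converse

**Theorem 4.** *Fix $0<c<e$, and let $g\ge0$ and $d=o(k)$. For every low-overlap design with $m\le ckL$ tests and every decoder,*

$$
\mathbb P\left(|\hat{\mathcal K}\setminus\mathcal K|>g\ \text{ or }\ |\mathcal K\setminus\hat{\mathcal K}|>d\right)\ \ge\ \exp\big(-(cE(1/c)+o(1))kL\big).
$$

This plays the role of the sphere-packing bound of channel coding [16].

**Corollary 1.** *In regime (2), let $\alpha\ge\rho_*(\lambda)$ and allow $d=o(k)$ false negatives. The optimal number of tests over all low-overlap designs and all decoders is $(c_*(\lambda)+o(1))kL$. CoMa attains it with no false negatives.*

**Corollary 2.** *Let $g/k\to\infty$. Among low-overlap matrices for which every $k$-set hides at most $g$ other items, the least number of rows is $(e+o(1))k\log(n/g)$.*

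## V. Proofs of Theorems and Lemmas

### Proof of Theorem 1

Let $P_s$ be the probability that $s$ given non-defectives are all hidden. Markov's inequality for $\binom Gs$ gives

$$\mathbb P(G>g)\le P_s\binom{n-k}s\Big/\binom{g+1}s .$$

For Bernoulli tests, $P_s=(1-(1-p)^k+(1-p)^{k+s})^m$. For the block design, $P_s=\psi_s^\Delta$. This proves (a) and (b).

For the comparison, consider one block. The cell counts of the defectives, together with the negated cell counts of the $s$ other items, are negatively associated [24]. Hence increasing events on disjoint coordinates have joint probability at most the product of their probabilities. The event that a cell contains a defective or none of the $s$ items is increasing in that cell's two coordinates. Therefore

$$\psi_s\le\left(1-(1-1/q)^k+(1-1/q)^{k+s}\right)^q. \qquad\blacksquare$$

### Proof of Theorem 2

Standard binomial estimates give, in regime (2),

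$$
\Lambda_s\le s\log\frac{en}{g+1}+\log\frac1\delta=(1+o(1))(s+\lambda k)L. \tag{5}
$$

Sufficiency follows from Theorem 1(a) with $s=\min(g+1,\lceil\rho k\rceil)$ and the stated $p$.

For the converse, fix $c<c_{\rm iid}$ and any $\mathcal D$. Removing tests cannot decrease $G$, so take $m=\lfloor ckL\rfloor$. Choose $\lambda'<\lambda$ and a finite $\bar\rho$ such that

$$cB(\rho)-\rho\le\lambda'\quad\text{for }0\le\rho\le\bar\rho .$$

If $\alpha<\infty$, continuity lets us take $\bar\rho>\alpha$. If $\alpha=\infty$, we arrange that $cB(\bar\rho)-\bar\rho<-1$, using $B(\rho)\le\log(1+\rho)$. Let $\eta=\bar\rho/R$ for a large fixed integer $R$. Implied constants below do not depend on $\eta$.

*Step 1: A good event.* Let $K_0$ contain each item independently with probability $\pi=(k-k^{2/3})/n$. Independently, let $S_1,\dots,S_R$ each contain each item with probability $1-(1-\pi)^\eta$. Write $S_{\le j}=S_1\cup\dots\cup S_j$.

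A test *exposes* a set if it meets that set and misses $K_0$. The *list* of a matrix consists of the items that none of its tests exposes. Let $p_j$ and $p'_j$ be the $\mathcal D$-probabilities of exposing $S_{\le j}$ and $S_j$, respectively.

If a fixed test misses $K_0$ with probability $x$, it exposes $S_{\le j}$ with probability $x(1-x^{j\eta})$. Thus $\mathbb Ep_j\le b(j\eta)$, and likewise $\mathbb Ep'_j\le b(\eta)\le\eta$. By Markov's inequality, the events

$$p_j\le b(j\eta)+\eta\qquad\text{and}\qquad p_j'\le2\eta$$

have probabilities at least $\eta/(1+\eta)$ and $1/2$. All these events increase with $K_0$ and decrease with each $S_j$, so they are positively correlated by Harris's inequality [25].

Let $\mathcal G$ be their intersection with the high-probability events

$$|K_0|\le k,\qquad |S_{\le j}|=(j\eta+o(1))k\ \ (j\le R),\qquad |K_0\cup S_{\le R}|=(1+\bar\rho+o(1))k.$$

Then $\mathbb P(\mathcal G)$ is bounded away from zero.

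*Step 2: Planting hidden items.* Put $m'=m+\lceil\sqrt\eta\,m\rceil$. Let $A$ consist of $m'$ independent tests from $\mathcal D$. Let $A_j$ consist of $m'$ independent tests conditioned not to expose $S_{\le j}$.

Let $\Pi$ be any property of $K_0$ and the matrix which implies that the list has at most $\ell$ items. Then

$$
\begin{aligned}
(1-b(j\eta)-\eta)^{m'}\,\mathbb P(\mathcal G,\ A_j\text{ has }\Pi)
&\le\mathbb P(\mathcal G,\ A\text{ has }\Pi,\ S_{\le j}\subseteq\text{list of }A)\\
&\le(\ell/n)^{(j\eta-o(1))k}\,\mathbb P(|K_0|\le k,\ A\text{ has }\Pi).
\end{aligned}
$$

The last line holds because $S_{\le j}$ is independent of $(K_0,A)$ and is uniform given its size. Hence

$$
\mathbb P(\mathcal G,\ A_j\text{ has }\Pi)\le e^{(cB(j\eta)-j\eta+O(\sqrt\eta))kL}\,\mathbb P(|K_0|\le k,\ A\text{ has }\Pi). \tag{6}
$$

Given $\mathcal G$, the list of $A_R$ has more than $\ell$ items with probability $1-o(1)$. For $\alpha<\infty$, this is because it contains $K_0\cup S_{\le R}$. For $\alpha=\infty$, it follows from (6) with $j=R$.

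*Step 3: The first crossing.* Couple $A_0,\dots,A_R$ by giving each row an infinite sequence of proposals from $\mathcal D$. The matrix $A_j$ uses the first proposal that does not expose $S_{\le j}$. On $\mathcal G$, each row changes between $A_j$ and $A_{j+1}$ with probability $O(\eta)$. So, with high probability, at least $m$ rows are unchanged at each transition.

Call a matrix *nearly failing* if some $m$ of its tests alone have a list of more than $\ell$ items. With probability bounded away from zero, $\mathcal G$ holds together with one of these events:

- $A_0$ has a list of more than $\ell$ items, and so is nearly failing.
- For some $j<R$, the list of $A_j$ has at most $\ell$ items and $A_j$ is nearly failing.

Indeed, in the second case take $j+1$ to be the first index whose list exceeds $\ell$, and use the unchanged rows.

The matrix $A_0$ has the law of $A$, and (6) applies to the second case. Since $\lambda'\ge0$, both cases give

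$$\mathbb P(|K_0|\le k,\ A\text{ nearly failing})\ge e^{-(\lambda'+O(\sqrt\eta))kL}.$$

Extending $K_0$ to a uniform $k$-set only enlarges lists. The left side is therefore at most $\binom{m'}m\mathbb P(G>g)$. Since $\log\binom{m'}m=O(\sqrt\eta\log(1/\eta))\,kL$, a small enough $\eta$ gives $\mathbb P(G>g)>\delta$ for large $n$. $\blacksquare$

### Proof of Theorem 3

Take $q=\lceil ek\rceil$ and $s=g+1$. Since $Y\le k$, we have $\psi_s\le e^{-s}$. Theorem 1(b) and (5) give the first claim. This also proves the second claim when $\lambda\ge\lambda_0$.

For $\lambda<\lambda_0$, take $\kappa,\nu,u,\theta$ from the definition of $\rho=\rho_*$. Let $q=\lceil k/\nu\rceil$, $s=\min(g+1,\lceil\rho k\rceil)$ and $z=\nu\theta$. The number of surjections from $k$ balls onto $j$ cells is $k!$ times the coefficient of $x^k$ in $(e^x-1)^j$. Hence, uniformly in $j$,

$$
\mathbb P(Y=j)\le\binom qj\frac{k!\,(e^z-1)^j}{(qz)^k}\le e^{-q(J_z(j/q)-o(1))}.
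$$

Here $J_z(v)=\nu\log(ez/\nu)-v\log(e^z-1)-H(v)$, and $H$ is the binary entropy.

Substitution gives $J_z(u)=J(\nu,u)$ and $J_z'(u)=\partial_uJ(\nu,u)=\rho\nu/u$. The convex function $J_z(v)+\rho\nu\log(1/v)$ is therefore minimized at $v=u$. Its value there is $E(\kappa)+\rho\kappa=\kappa(\lambda+\rho)$. Thus

$$\log(1/\psi_s)\ge q\big(\kappa(\lambda+\rho)-o(1)\big).$$

Theorem 1(b) and (5) now give $m=(1/\kappa+o(1))kL$. $\blacksquare$

### Proof of Lemma 1

(a) The function $-\nu\log(1-e^{-\nu})=\sum_{j\ge1}\nu e^{-j\nu}/j$ tends to zero as $\nu\to0$ and decreases for $\nu\ge1$. At $\nu=1.6$ it is below $0.362<1/e$. This gives both bounds on $\nu$.

With $z=\nu\theta$, we have

$$
e^{-z/2}\le\frac{1-e^{-z}}z=\frac u\nu=\frac{uy}\kappa\le\frac1{e\kappa}<1, \tag{7}
$$

which bounds $\theta$ below. Using (7) and $1-u\ge ye^{-y/2}$,

$$a(u)=\frac{e^{-z}}{1-u}\le\frac{e^2u^2y^2}{1-u}\le e^2ye^{-3y/2}\le\frac{2e}3 .$$

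Also by (7), $\nu\tau=\nu-z\le\nu-2\log\nu-2y$. The function $\nu^2-2\nu\log\nu$ is nondecreasing, and at $1.6$ it is below $1.06<3\kappa$. Hence $\nu-2\log\nu\le3y$, and so $\nu\tau\le y$.

(b) The bound $a(u)\le2$ says that $\tau u\le1-u$. Thus $r(u)\le1+\tau\le1/u=e^y$. Since $\bar v'=\nu(1-\theta\bar v)$,

$$\frac{d}{ds}\log r(\bar v(s))=\frac{\tau^2\nu\,a(\bar v)}{1-(1-\tau^2)\bar v},$$

which is increasing in $s$. So $\log r(\bar v(s))$ is convex, equals $0$ at $s=0$, and is at most $y$ at $s=1$. It is therefore at most $sy$. As $r$ is increasing, (b) follows.

(c) We have $D(v)=(1-\theta v)\log a(v)+\theta v\log\theta$, so $D'=a-\theta-\theta\log(a/\theta)\ge0$. Substituting $\nu\,ds=dv/(1-\theta v)$ turns the integral into

$$
\int_0^u\left(\log a(v)+\frac{\theta v\log\theta}{1-\theta v}\right)dv=(1-u)\log(1-u)+\nu(1-\theta u)+(\nu-u)\log\theta. \qquad\blacksquare
$$

### Proof of Lemma 2

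Let $\mu_0$ be the law of $X$. Given a nonzero measure $\mu_j\le\mu_0$, put

$$Z_j(T)=\sum_x\mu_j(x)e^{\gamma(P(x)\cap T)},$$

and choose $T_j$ to maximize $Z_j(T)e^{-\xi|T|}$. Let $\pi_j(x)=\mu_j(x)e^{\gamma(P(x)\cap T_j)}/Z_j(T_j)$. Set $\mu_{j+1}=\mu_j-w_j\pi_j$, with $w_j$ as large as nonnegativity allows.

Each round removes a point from the support, so $\mu_0=\sum_jw_j\pi_j$ after finitely many rounds. Choose $j$ with probability $w_j$, draw $X$ from $\pi_j$, and let $T=T_j$.

Comparing $T_j$ with $\emptyset$ gives $|T_j|\le\Gamma/\xi$. Comparing it with $T_j\cup F$ gives the exponential moment bound.

Finally, $\pi_j(x)/\mu_0(x)\le e^{\gamma(P(x)\cap T_j)}/|\mu_j|$, where $|\mu_j|$ denotes total mass. Hence

$$I(X;T)\le\mathbb E\,\gamma(P(X)\cap T)+\sum_jw_j\log(1/|\mu_j|).$$

Since $w_j=|\mu_j|-|\mu_{j+1}|$, the last sum is at most $\int_0^1\log(1/x)\,dx=1$. $\blacksquare$

### Proof of Lemma 3

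Condition on the past, and let $F'$ be the unmarked part of $F$. The pair hypothesis and the Bonferroni inequalities give the following at step $i$.

- No test of $F'$ is marked with probability $(1+\mathrm{negl}/k)\prod_{t\in F'}(1-h_{t,i})$.
- A given $t\in F'$, and no other test of $F'$, is marked with probability $(1+\mathrm{negl})h_{t,i}$.
- A given pair is marked with probability at most $\mathrm{negl}/k$.

Multiplying the first estimate over the steps proves (a).

Now prescribe a marking time for each test of $F$. The last two cases occur in at most $|F|$ steps. In those steps, inserting the factors $1-h_{t',i}$ for the other tests costs a total factor $1+\mathrm{negl}$. So each assignment of distinct times has $1+\mathrm{negl}$ times its probability under independent marking.

Note that $v_t\ge1/(4L^2)$. Under independent marking, given that all of $F$ is marked, two times coincide with probability at most $|F|^2\max h_{t,i}/\min v_t=\mathrm{negl}$. This proves (b).

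For (c), fix the pairs that share a time, and sum over all times. A single test contributes at most $v_t$. A pair contributes at most $\mathrm{negl}$, which is also $\mathrm{negl}\cdot v_tv_{t'}$. Summing over the pairings multiplies $\prod_t v_t$ by at most $(1+\mathrm{negl})^{|F|^2}=1+\mathrm{negl}$. $\blacksquare$

### Proof of Theorem 4

By Markov's inequality, the realized matrix has overlap at most $2\zeta$ with probability at least $1/2$. We may therefore assume that the design and decoder are deterministic. We may also enlarge $\zeta$ so that $\zeta\ge1/k$.

Fix $\kappa\in(1/e,1/c)$ and an integer $R$ with $c\kappa(1+2/R)<1$. We prove the lower bound $\exp(-mE(\kappa)-o(kL))$. Letting $\kappa\uparrow1/c$ then gives the theorem.

Choose a multiple $k_1$ of $R$ such that

$$d+1+2k/\sqrt L\ \le\ k-k_1=o(k).$$

*Step 1: Cleaning the design.* Call a test *large* if it has more than $nL^2/k$ items. A random sample of $\lceil k/\sqrt L\rceil$ items misses a given large test with probability at most $e^{-L^{3/2}}=o(1/m)$. So some set $K_*$ of at most that size meets every large test. Set the large tests aside.

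Delete the items lying in more than $L^4$ of the other tests. By double counting, there are $O(n/L)$ of them. Then repeatedly delete any of these other tests that has fewer than $n/(kL^2)$ remaining items, together with those items. This also removes $O(n/L)$ items.

Let $V$ be the set of remaining items, and let $N(x)$ be the set of remaining tests that contain $x$. Every test containing $x\in V$ is either large or in $N(x)$. For $X$ uniform on $V$ and every remaining test $t$,

$$|V|\sim n,\qquad |N(X)|\le L^4,\qquad \frac1{kL^2}\le\mathbb P(t\in N(X))\le\frac{2L^2}k .$$

Put $\nu_t=k_1\mathbb P(t\in N(X))$. Call $t$ active if $\nu_t$ is active, and attach to it the quantities of Lemma 1. For inactive tests, put $\theta_t=a_t=1$.

*Step 2: Nested spread sets.* Let $P_0$ be the set of active tests in $N(X)$, and let $\xi=L^5/k$. For $j=1,\dots,R$, apply Lemma 2 to $P_{j-1}$, conditionally on $T_1,\dots,T_{j-1}$, with weights $\gamma_t=(j+1)y_t/R$. Call the resulting set $T_j$, and put $P_j=P_{j-1}\setminus T_j$.

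Let $\mu$ be the law of $\omega=(X,P_1,\dots,P_R)$, and put $f_{t,j}=k_1\mathbb P(t\in P_0\setminus P_j)$. Then $|T_j|=O(k/L)$, and the chain rule gives

$$
I(X;T_1,\dots,T_R)\le R+\frac1{k_1}\sum_{t\text{ active}}\sum_{j=1}^R(f_{t,j}-f_{t,j-1})\frac{(j+1)y_t}R. \tag{8}
$$

For independent $\omega,\omega'\sim\mu$, define

$$M_j=\prod_{t\in P_j\cap P_j'}e^{jy_t/R},\qquad \mathcal O=\{|N(X)\cap N(X')|\ge2\}.$$

Lemma 2 with $F=N(X')$ gives

$$
\mathbb E\left[M_j^{1+1/R}-1\right]=O(L^9/k). \tag{9}
$$

Low overlap gives $\mathbb P(\mathcal O)\le2\zeta/k$. Splitting according to whether $M_j\le\zeta^{-1/2}$, we obtain

$$
\mathbb E[M_j\mathbf 1_{\mathcal O}]\le\frac{2\sqrt\zeta+O(\zeta^{1/(2R)}L^9)}k\le\frac\chi k \tag{10}
$$

for a negligible $\chi>0$.

*Step 3: Target probabilities.* Step $i\in\{0,\dots,k_1-1\}$ has *level* $j$ if $(j-1)/R\le i/k_1<j/R$. Starting from $v_{t,0}=0$, define

$$
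h_{t,i}=\frac{f_{t,j}+(\nu_t-f_{t,j})\,a_t(v_{t,i})}{k_1},\qquad v_{t,i+1}=v_{t,i}+(1-v_{t,i})h_{t,i}.
$$

Write $v_t=v_{t,k_1}$. For inactive $t$, we have $v_t\ge1-e^{-\nu_t}$, so $\nu_t\log(1/v_t)\le\kappa$.

For active $t$, drop the subscript and let $f(s)=f_j$ on the $j$th level. The recursion is Euler's scheme, with error $O(1/k)$, for

$$v'=\nu-(\theta\nu+\tau f(s))v,\qquad v(0)=0 .$$

Its solution satisfies $v(s)\le\bar v(s)$. So Lemma 1 applies to the $v_{t,i}$ up to errors $O(1/k)$, and the $h_{t,i}$ lie in the range required by Lemma 3. Moreover,

$$
v(1)=\nu\int_0^1e^{-\theta\nu(1-s)-\tau\int_s^1f}\,ds\ \ge\ u\,e^{-\tau\int_0^1f}.
$$

We have $\nu\tau\le y$ and $\int_0^1f=\sum_j(f_j-f_{j-1})\left(1-\frac{j-1}R\right)$. Therefore

$$
\begin{aligned}
&\sum_j(f_j-f_{j-1})\frac{(j+1)y}R+(\nu-f_R)\log\frac1{v(1)}\\
&\qquad\le y\sum_j(f_j-f_{j-1})\left(1+\frac2R\right)+(\nu-f_R)y\ \le\ \kappa\left(1+\frac2R\right).
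\end{aligned} \tag{11}
$$

Define

$$\Phi(T)=\sum_{x\in V}\ \prod_{t\in N(x)\setminus T}v_t .$$

Let $\bar T=T_1\cup\dots\cup T_R$. Jensen's inequality, applied conditionally on $T_1,\dots,T_R$, gives

$$
\mathbb E\log\Phi(\bar T)\ge\log|V|-I(X;T_1,\dots,T_R)-\mathbb E\sum_{t\in N(X)\setminus\bar T}\log\frac1{v_t}.
$$

The active tests in the last sum are those of $P_R$. By (8), (11) and the bound for inactive tests, the right side is at least

$$\log n-c\kappa(1+2/R)L-o(L)=\log\ell+\Omega(L).$$

Fix a value of $\bar T$ that attains this bound. Among its supersets, choose $T$ to maximize $\Phi(T)e^{-\xi|T|}$. Since $\Phi\le n$, this adds at most $\log n/\xi$ tests. Thus

$$
|T|=O(k/L),\qquad \Phi(T)\ge4\ell,\qquad \Phi(T\cup N(x))\le(1+\mathrm{negl})\Phi(T)\ \text{ for all }x\in V. \tag{12}
$$

*Step 4: The biased process.* Initially no test is marked. At a step $i$ of level $j$, let $w_t=\theta_t$ if $t$ is marked, and $w_t=a_t(v_{t,i})$ otherwise. Put

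$$W(\omega)=\prod_{t\in P_j}w_t,\qquad Z=\sum_\omega\mu(\omega)W(\omega),\qquad Q_i=\mu W/Z .$$

Draw $\omega$ from $Q_i$, and call its item $X_i$. Write $Q_i(t)$ and $Q_i(t,t')$ for the probabilities that $N(X_i)$ contains the indicated tests.

Call an item *blocked* if it lies in two tests with $Q_i(t,t')>\sqrt\chi/k$. Let $Q_i'(t)$ be the probability that $X_i$ is unblocked and lies in $t$. We equalize the marking probabilities, as is customary in the semi-random method that originates in [23].

- If $X_i$ is unblocked, each unmarked $t\in N(X_i)$ is marked with probability $\min(1,h_{t,i}/Q_i'(t))$.
- Independently, each unmarked $t$ receives a *virtual* mark, with the probability that brings its total marking probability to exactly $h_{t,i}$.

The probability of a virtual mark is at most $\min\{h_{t,i},\,2(h_{t,i}-Q'_i(t))_+\}$. Two tests are marked together with probability at most $\sqrt\chi/k+2h_{t,i}h_{t',i}=\mathrm{negl}/k$. So Lemma 3 applies.

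*Step 5: Virtual marks are rare.* Each $w_t$, and each $w_t^2$, is a nonnegative combination of $1$ and $\mathbf 1\{t\text{ unmarked}\}$. Expand the products and apply Lemma 3(a) and Lemma 1(b). For fixed $\omega,\omega'$, this gives

$$
\mathbb EW(\omega)=1+\mathrm{negl},\qquad \mathbb E[W(\omega)W(\omega')]\le(1+\mathrm{negl})M_j. \tag{13}
$$

Together with (9), this yields $\mathbb E(Z-1)^2=\mathrm{negl}$.

Let $Z_t$ be $\sum_{\omega:\,t\in N(X)}\mu(\omega)W(\omega)$, computed as though $t$ were unmarked. It equals $ZQ_i(t)$ when $t$ is unmarked. The same expansion gives

$$
\mathbb EZ_t=(1+\mathrm{negl})h_{t,i},\qquad
\mathbb EZ_t^2\le(1+\mathrm{negl})\left(h_{t,i}^2+4\,\mathbb E\left[M_j\mathbf 1_{\mathcal O}\mathbf 1\{t\in N(X)\cap N(X')\}\right]\right).
$$

By (10), $\sum_t\mathbb E(Z_t-h_{t,i})^2=\mathrm{negl}/k$. Since $m=O(kL)$, Cauchy–Schwarz gives $\sum_t\mathbb E|Z_t-h_{t,i}|=\mathrm{negl}$. Also, $\sum_t|Q_i(t)-ZQ_i(t)|\le L^4|Z-1|$.

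Given the past, $X_i$ is blocked with probability at most $(k/\sqrt\chi)\sum_{t<t'}Q_i(t,t')^2$. By (10) and (13),

$$\mathbb E\sum_{t<t'}\big(ZQ_i(t,t')\big)^2=O(L^8\chi/k).$$

So $X_i$ is blocked with probability at most $\mathbb P(Z<1/2)+O(L^8\sqrt\chi)=\mathrm{negl}$. Hence $\mathbb E\sum_t(Q_i(t)-Q'_i(t))=\mathrm{negl}$.

Combining these estimates, each step creates $\mathrm{negl}$ virtual marks in expectation. With probability $1-o(1)$, there are at most $k/L$ in total.

*Step 6: Many items are covered.* Let $C$ count the $x\in V$ for which all tests of $N(x)\setminus T$ are marked, at distinct steps. Lemma 3(b) gives $\mathbb EC\ge(1-\mathrm{negl})\Phi(T)$.

If $x$ and $x'$ are both counted, then $(N(x)\cup N(x'))\setminus T$ receives at most two marks per step. Lemma 3(c) and (12) give

$$
\mathbb EC^2\le(1+\mathrm{negl})\sum_{x\in V}\Phi(T\cup N(x))\prod_{t\in N(x)\setminus T}v_t\le(1+\mathrm{negl})\Phi(T)^2 .
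$$

By Chebyshev's inequality, $C\ge2\ell$ with probability $1-o(1)$.

Say that a set *covers* an item if it meets every test containing that item. Call a sequence in $[n]^{k_1}$ *bad* if its entries lie in a set $K'$ of size at most $k-d-1$ that covers at least $2\ell$ items.

Add to the $X_i$ the set $K_*$, one item from each test of $T$, and one item from each virtually marked test. With probability $1-o(1)$, this adds at most $2k/\sqrt L$ items and covers at least $2\ell$. So $(X_0,\dots,X_{k_1-1})$ is bad with probability $1-o(1)$.

*Step 7: The cost of the bias.* By Lemma 1(a), $|\log W|=O(L^4)$. Hence $\mathrm{KL}(Q_i\|\mu)$ differs from $\sum_\omega\mu W\log W$ by $O(L^4|Z-1|)$. Expanding as in Step 5,

$$\mathbb E[W(\omega)\log W(\omega)]=\sum_{t\in P_j}D_t(v_{t,i})+\mathrm{negl}.$$

We have $\mathbb P(t\in P_j)\le\nu_t/k_1$ and $D_t\ge0$. So Lemma 1(c) gives

$$
\sum_i\mathbb E\,\mathrm{KL}(Q_i\|\mu)\le\sum_{t\text{ active}}J(\nu_t,e^{-\kappa/\nu_t})+o(k)\le mE(\kappa)+o(k).
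$$

By the chain rule and convexity, the law of $(X_i)$ has divergence at most $mE(\kappa)+o(k)$ from the uniform law on $[n]^{k_1}$. Here we used $|V|\sim n$.

Let $\varphi$ be the fraction of sequences that are bad. By data processing, the same divergence is at least $(1-o(1))\log(1/\varphi)-\log2$. Therefore

$$\varphi\ge e^{-mE(\kappa)-o(kL)}.$$

*Step 8: Every decoder fails.* Take a bad sequence and its set $K'$. Let $\hat{\mathcal K}$ be the decoder's output on the outcomes produced by $K'$. Complete $K'$ to a $k$-set using covered items, which changes no outcome.

If $|\hat{\mathcal K}|>\ell$, the decoder makes more than $g$ false positives. Otherwise, there are enough covered items to choose the added ones outside $\hat{\mathcal K}$, and the decoder makes more than $d$ false negatives.

Thus every bad sequence lies in a $k$-set on which the decoder fails. Each $k$-set contains at most $k^{k_1}$ sequences. The failure probability is therefore at least

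$$
\frac{\varphi\,n^{k_1}}{k^{k_1}\binom nk}\ge\varphi\,e^{-k}(k/n)^{k-k_1}=\varphi\,e^{-o(kL)}. \qquad\blacksquare
$$

### Proof of Corollaries 1 and 2

If $c<c_*(\lambda)$, then $c<e$ and $cE(1/c)<\lambda$. Theorem 4 rules out $ckL$ tests, and Theorem 3 gives the matching upper bound. This proves Corollary 1.

For Corollary 2, Theorem 4 gives a positive failure probability for every $c<e$. Conversely, apply Theorem 3 with $\alpha=\infty$ and with $\lambda$ so large that $\delta\le1/\big(4\binom nk\big)$. The block design then works for all $k$-sets with probability at least $3/4$. Its overlap is at most twice the mean with probability at least $1/2$. Some matrix has both properties. $\blacksquare$

## VI. Numerical Results

Table I evaluates the leading constants from the formulas above. The column for (1) uses the best $p$. Every row satisfies $\alpha\ge\rho_*$, so the last column is optimal in the sense of Corollary 1.

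**Table I. Limiting values of $m/(kL)$.**

| $\alpha$ | $\lambda$ | $\rho_*$ | Bound (1) | $c_{\rm iid}$ | $c_*$ |
|---|---|---|---|---|---|
| 0.5 | 0.008 | 0.25 | 3.17 | 2.99 | 2.22 |
| 1 | 0.027 | 0.5 | 3.57 | 3.23 | 2.34 |
| 2 | 0.078 | 1.0 | 4.28 | 3.60 | 2.49 |
| 4 | 0.173 | 2.0 | 5.45 | 4.06 | 2.65 |
| $\infty$ | 1 | $\infty$ | $\infty$ | 6.16 | 2.72 |

Numerically, $\rho_*(\lambda)$ stays below about $3.5$ for $\lambda<\lambda_0$. No proof relies on this observation.

We omit the CBP bound of [1, Thm. 2] because it is slightly too optimistic for small $\lambda$. At $\alpha=1$ and $\lambda=10^{-3}$, with the test size recommended there, it gives $2.808$, while Theorem 2 requires $2.815$. The exponent of the lower-tail Chernoff estimate in its proof lacks the usual factor $1/2$.

## VII. Discussion and Conclusion

We found the leading term of the PAC sample complexity of CoMa with independent tests throughout regime (2). We also showed that, above the critical ratio, CoMa with a block design is optimal among all decoders and all low-overlap designs. When $g/k\to\infty$, the cost of confidence saturates at $\lambda_0$: from there on, $(e+o(1))kL$ tests are needed in this class, and the same number suffices for zero error.

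Three questions remain open.

1. Does Theorem 4 hold without low overlap? The hypothesis is used only in (10).
2. What is the optimum when $\alpha<\rho_*(\lambda)$? For low-overlap designs, our bounds place it between $c_*(\lambda)$ and $\min\{c_{\rm iid},\,e(1+\lambda/\alpha)\}$.
3. What are the sharp high-confidence constants when a fixed fraction of the defectives may be missed, as with DD? Theorem 4 covers only $o(k)$ false negatives.

## References

[1] S. Bharadwaja H. and C. R. Murthy, "A probably approximately correct analysis of group testing algorithms," arXiv:2412.00466, 2024.

[2] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

[3] C. L. Chan, S. Jaggi, V. Saligrama, and S. Agnihotri, "Non-adaptive group testing: Explicit bounds and novel algorithms," *IEEE Trans. Inf. Theory*, 2014.

[4] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," arXiv:1902.06002.

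[5] M. Aldridge, "The capacity of Bernoulli nonadaptive group testing," arXiv:1511.05201.

[6] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inf. Theory*, 2019.

[7] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," arXiv:1911.02287.

[8] W. H. Bay, E. Price, and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," arXiv:2006.01325.

[9] J. Scarlett and V. Cevher, "Phase transitions in group testing," *Proc. SODA*, 2016.

[10] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," arXiv:0706.3104.

[11] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," arXiv:2506.10374.

[12] L. Yu, F. Daly, and O. Johnson, "A negative binomial approximation in group testing," arXiv:2203.07803.

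[13] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, and V. Yu. Shchukin, "Almost disjunctive list-decoding codes," arXiv:1407.2482.

[14] Y. Cheng and D.-Z. Du, "New constructions of one- and two-stage pooling designs," *J. Comput. Biol.*, 2008.

[15] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, and V. Yu. Shchukin, "Bounds on the rate of superimposed codes," arXiv:1401.0050.

[16] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inf. Control*, 1967.

[17] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, 1995.

[18] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

[19] A. Kamath, R. Motwani, K. Palem, and P. Spirakis, "Tail bounds for occupancy and the satisfiability threshold conjecture," *Random Struct. Algorithms*, 1995.

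[20] P. Dupuis, C. Nuzman, and P. Whiting, "Large deviation asymptotics for occupancy problems," *Ann. Probab.*, 2004.

[21] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, 2021.

[22] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, 2016.

[23] V. Rödl, "On a packing and covering problem," *European J. Combin.*, 1985.

[24] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, 1998.

[25] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.
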